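# Fictitious and real fermions with log-singular weights: a Fisher–Hartwig formula for the overlap of two Fermi seas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue distribution of a $U(N)$ invariant ensemble is the square of a Slater determinant of fictitious fermions. We compare this state with ground states of real non-interacting fermions in a trap, and such ground states with one another. The two Fermi seas are assumed to share an analytic, non-critical Dyson's density supported on one interval, with potentials and masses analytic near that interval. We find the large-$N$ asymptotics, constant included, of the matrix element between them of a positive weight with root and jump singularities in the bulk. The answer is governed by the Jordan curve that welds the two classical angle variables, and contains the factor $e^{-I/48}$, where $I$ is the Loewner energy of this curve. In particular, $e^{-I/48}$ is the limiting overlap of fictitious and real fermions, and a logarithmic singularity of strength $\alpha>-1/2$ in the level confinement makes the overlap decay as $N^{-\alpha^2/4}$. For two identical seas the result gives Fisher–Hartwig asymptotics for fermions in a general analytic single-well trap.

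## 1. Introduction and basic relations

Invariant random matrices and one-dimensional Fermi gases are described by the same determinants. The eigenvalues of a $U(N)$ invariant ensemble with log-singular level confinement have the joint density

$$
|\Psi_N^{(\alpha)}|^2\propto\prod_i|x_i|^{2\alpha}e^{-2NV(x_i)}\prod_{i<j}(x_i-x_j)^2,\qquad \alpha>-\tfrac12, \tag{1}
$$

where $\Psi_N^{(\alpha)}$ is a normalized Slater determinant of weighted orthogonal polynomials. Write Dyson's density as $N\rho$, with

$$
\rho(x)=\frac1\pi A(x)\sqrt{1-x^2},\qquad \int_{-1}^1\rho\,dx=1. \tag{2}
$$

Kanzieper and Freilikher [1] derived the effective equation

$$
\varphi''-\frac{A'}{A}\varphi'+\Big[\pi^2N^2\rho^2+\frac{(-1)^N\alpha-\alpha^2}{x^2}\Big]\varphi=0 \tag{3}
$$

for the fictitious fermion at the Fermi level. Since the first derivative is absent only for the semicircle, they regarded the fermions of a non-Gaussian ensemble as belonging to a non-Hermitian quantum mechanics. This raises a question about the whole many-body state: how far is it from the ground state of real fermions with the same density?

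Earlier work deals mostly with one Fermi sea at a time. For random matrices, averages of singular weights are Hankel determinants, whose Fisher–Hartwig asymptotics are known [4, 5, 6]. For a general trap, Deleporte and Lambert proved local universality [2] and a Szegő theorem for smooth weights close to one [3]. The effect of singular weights in a general trap has been predicted by conformal field theory and by WKB arguments [7, 8]. Overlaps of two seas have been studied in connection with Anderson's orthogonality catastrophe [9]. There the rigorous results known to us give upper bounds for general impurities and the exact exponent for a point impurity [10].

The purpose of this paper is to prove one asymptotic formula for any pair of seas with the same density, fictitious or real, and any positive Fisher–Hartwig weight. Its geometric ingredients have appeared in other problems: the Loewner energy for Coulomb gases on curves [11], and conformal welding in field theory [12].

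Throughout, $A$ is real-analytic and positive near $[-1,1]$. A *Fermi sea with density $\rho$* is a normalized Slater determinant of one of two kinds. Each carries an *angle* $\tau:[-1,1]\to[0,\pi]$.

*Fictitious sea.* This is $\Psi_N^{(0)}$. We assume that $V$ is continuous on $\mathbb R$ and analytic near $[-1,1]$, that $V/\log|x|\to\infty$ at infinity, and that

$$
\zeta(x)=V(x)-\int\log|x-x'|\,\rho(x')\,dx'-\mathrm{const} \tag{4}
$$

vanishes on $[-1,1]$ and is positive elsewhere. The angle is $\tau=\arccos x$.

*Real sea.* This is the ground state of $N$ fermions with one-particle Hamiltonian

$$
h=-\frac{d}{dx}\frac1{m(x)}\frac d{dx}+N^2U(x),\qquad U=-\frac{\pi^2\rho^2}{m}\ \text{ on }[-1,1]. \tag{5}
$$

Here $m$ and $U$ are smooth on $\mathbb R$ and analytic near $[-1,1]$. The mass $m$ is positive, and constant outside a compact set. The trap $U$ is positive outside $[-1,1]$ and tends to infinity. [A confining analytic trap whose allowed region at the Fermi level is one interval with simple turning points takes this form after a shift of energy and an affine change of $x$.] The angle is the normalized classical travel time,

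$$
\tau(x)=\pi\int_x^1\frac{m}{\rho}\,dx'\Big/\int_{-1}^1\frac m\rho\,dx'. \tag{6}
$$

In both cases $\tau$ extends to an odd analytic diffeomorphism of the circle in the variable $\theta=\arccos x$.

Take two seas, with angles $\tau_1$ and $\tau_2$. By conformal welding there is an analytic Jordan curve $\Gamma$, with conformal maps $Z_1$ of $|\varsigma|<1$ onto its interior and $Z_2=\varsigma+O(1/\varsigma)$ of $|\varsigma|>1$ onto its exterior, such that

$$
Z_1(e^{\pm i\tau_1(x)})=Z_2(e^{\pm i\tau_2(x)}),\qquad z(x):=Z_1(e^{i\tau_1(x)}). \tag{7}
$$

The maps are unique, so they commute with complex conjugation. The *Loewner energy* of $\Gamma$ is [13, 14]

$$
I(\Gamma)=\frac1\pi\int_{|\varsigma|<1}\Big|\frac{Z_1''}{Z_1'}\Big|^2d^2\varsigma+\frac1\pi\int_{|\varsigma|>1}\Big|\frac{Z_2''}{Z_2'}\Big|^2d^2\varsigma+4\log|Z_1'(0)|. \tag{8}
$$

It is non-negative and vanishes only for circles. We also put

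$$
\Sigma_\Gamma(g)=\frac1{2\pi^2}\iint_{[-1,1]^2}g'(x)g'(x')\log\Big|\frac{z(x)-\overline{z(x')}}{z(x)-z(x')}\Big|\,dx\,dx'. \tag{9}
$$

A weight $w=e^f$ is called *admissible* if near $[-1,1]$

$$
f(x)=W(x)+\mathrm{Re}\sum_jc_j\log(x-a_j-i0),\qquad \mathrm{Re}\,c_j>-1, \tag{10}
$$

and $f$ is measurable and bounded outside every neighbourhood of the points $a_j$. Here $W$ is real-analytic, and the $a_j\in(-1,1)$ are distinct and finite in number. The real part of $c_j$ produces a root singularity and the imaginary part a jump. Moving each singularity off the axis by a fraction of the level spacing, we define

$$
f_N(x)=W(x)+\mathrm{Re}\sum_jc_j\log(x-a_j-i\delta_j),\qquad \delta_j=\frac1{4\pi N\rho(a_j)}. \tag{11}
$$

If the seas $\Phi^{(1)},\Phi^{(2)}$ have orthonormal orbitals $\phi^{(1)}_j,\phi^{(2)}_k$, the quantity of interest is

$$
D_N(w)=\Big|\Big\langle\Phi^{(1)},\prod_iw(x_i)\,\Phi^{(2)}\Big\rangle\Big|=\Big|\det\Big(\int\phi^{(1)}_j\phi^{(2)}_kw\,dx\Big)_{j,k\le N}\Big|. \tag{12}
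$$

**Theorem.** *For any two Fermi seas with the same density $\rho$ and any admissible weight, as $N\to\infty$,*

$$
D_N(w)\sim\exp\Big\{N\!\int\! f\rho\,dx+\frac12\Sigma_\Gamma(f_N)-\frac{I(\Gamma)}{48}\Big\}\prod_j\frac{|G(1+c_j/2)|^2}{G(1+\mathrm{Re}\,c_j)}, \tag{13}
$$

*where $G$ is the Barnes function and $\sim$ means that the ratio tends to one.*

The only Fisher–Hartwig result that we quote is the one for the Gaussian unitary ensemble (GUE). In Section 2 we attach a polynomial model to every sea and prove Eq. (13) for the models. In Section 3 we show that a real sea can be replaced by its model even under a singular weight. Constants $C,c>0$ never depend on $N$.

## 2. Polynomial models and conformal welding

### 2.1 Definition of the models

Wave functions are carried from one coordinate to another as half-densities. Equation (13) keeps its form under an analytic change of variable $x=x(t)$. Indeed, $\log(x(t)-a_j-i\delta_j)$ is $\log(t-t_j)$ plus an analytic function, and $t_j=t(a_j+i\delta_j)$ lies within $O(N^{-2})$ of the point prescribed by Eq. (11) in the new variable. The two versions of $f_N$ therefore differ by $O(1/N)$ in $H^{1/2}$, while each has norm $O(\sqrt{\log N})$. Since $\Sigma_\Gamma$ is equivalent to the squared $H^{1/2}$ seminorm (Section 2.3), it changes by $o(1)$.

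We choose $t$ by $\rho\,dx=\frac2\pi\sqrt{1-t^2}\,dt$. This change is analytic near $[-1,1]$, and we continue to write $\rho$ for the transported measure. For a sea with angle $\tau$, put $y=\cos\tau$. This is an analytic function of $t$ with $y'>0$ and $y(\pm1)=\pm1$.

In the coordinate $y$ the density again has the form of Eq. (2), with some $A_y$. Let $V_y$ be the analytic continuation from $[-1,1]$ of its logarithmic potential. The *model* $\Psi^y$ is the normalized function proportional to $\prod_{i<j}(y_j-y_i)\prod_i e^{-NV_y(y_i)}$, restricted to $t_i\in J$, where $J$ is a small compact neighbourhood of $[-1,1]$. For a fictitious sea $y=x$, so the model is just its restriction.

We use the notation
$$X=\sum_i\delta_{t_i},\qquad \nu=X-N\rho,\qquad \omega=e^{\nu(f)},$$
and write $k(\nu,\dots,\nu)$ for the integral of a kernel $k$ against $\nu$ in each variable. In the coordinate $t$,

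$$
\Psi^y\propto\Psi^{\rm id}e^{L_y/2},\qquad L_y=\iint\log\frac{y(t)-y(t')}{t-t'}\,d\nu\,d\nu, \tag{14}
$$

where $(\Psi^{\rm id})^2$ is the GUE restricted to $J$. The diagonal terms of the double integral supply the factors $\sqrt{y'}$. The terms linear in $X$ cancel on $[-1,1]$ by the definition of $V_y$, and hence on $J$ by analyticity. This is Shcherbina's change of variables [15].

The neighbourhoods are fixed as follows. Let $\mathcal B_R$ be the open ellipse with foci $\pm1$ and sum of semi-axes $R$. For each sea, choose such an ellipse $\mathcal B^y$ in the $y$-plane in which $A_y$, $1/A_y$, $V_y$ and the function $q$ of Eq. (25) are holomorphic. Take $R>1$ so that, near $\overline{\mathcal B_R}$, each $y$ is holomorphic, has $\mathrm{Re}\,y'>0$ and takes values in $\mathcal B^y$. Finally take $1<R'<R$ and an interval $J\subset\mathcal B_{R'}$ on which all the analyticity assumptions hold.

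With $T_k$ the Chebyshev polynomials, we regard $\nu$ as an element of the Hilbert space $\mathfrak H$ with norm

$$
\|\nu\|^2=\sum_{k\ge1}R^{-2k}\xi_k^2,\qquad \xi_k=\nu(T_k). \tag{15}
$$

A kernel holomorphic near $\overline{\mathcal B_R}^{\,n}$ defines a bounded $n$-linear form on $\mathfrak H$.

**Lemma 1.** *Let $V$ be the potential of a fictitious sea or of a model. Let $w$ be admissible, except that power growth or decay at infinity is allowed. If $u=pe^{-NV}$ with $\deg p<N$, then*

$$
\|u\|_\infty^2\le CN\|u\|_2^2,\qquad |u(x)|^2\le N^Ce^{-2N\zeta(x)}\int|u|^2w. \tag{16}
$$

*Near $[-1,1]$ the second bound also holds for $u'$. In the ensemble with weight $we^{-2NV}$, all particles lie in any given neighbourhood of $[-1,1]$ with probability $1-O(e^{-cN})$.*

*Proof.* Let $M=\max_{[-1,1]}|u|$. The maximum principle for $\log|p(z)|-N\int\log|z-x|\rho\,dx$ gives $|u|\le Me^{-N\zeta}$. The logarithmic potential is Lipschitz, so for $x$ near $[-1,1]$ this bound persists, up to a constant, within complex distance $1/N$ of $x$. Cauchy's estimate gives $|u'|\le CNMe^{-N\zeta}$.

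Thus $|u|\ge M/2$ on an interval of length $c/N$, which proves Eq. (16). The last claim follows because the one-point density equals $\sup_u|u(x)|^2w(x)/\int|u|^2w$. ∎

**Lemma 2.** *Under the square of any Slater determinant, the cumulants of $Y=X(g)$ obey*

$$
|\mathrm{Cum}_nY|\le C_n\|g\|_\infty^{n-2}\,\mathrm{Var}\,Y,\qquad n\ge2. \tag{17}
$$

*If the orbitals are the polynomials of degree less than $N$ in $y_s=(1-s)t+sy$, $0\le s\le1$, with an arbitrary weight on $J$, then*

$$
\mathbb E\|\nu-\mathbb E\nu\|^n\le C_n, \tag{18}
$$

*uniformly in $s$ and in the weight.*

*Proof.* Equation (17) is known [17]. If $P$ projects on the orbitals, the cumulant is a combination of traces $\mathrm{tr}(g^{l_1}P\cdots g^{l_r}P)$, $\sum l_i=n$, with coefficients summing to zero. Each trace differs from $\mathrm{tr}(g^nP)$ by $O(\|g\|_\infty^{n-2}\|[g,P]\|_{HS}^2)$, and $\|[g,P]\|_{HS}^2=2\,\mathrm{Var}\,Y$.

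For polynomial orbitals, the Christoffel–Darboux formula bounds $\mathrm{Var}\,Y$ by $\|dg/dy_s\|_\infty^2$ times the square of a recurrence coefficient. That coefficient is at most $\max_J|y_s|$. Hence $\|\xi_k-\mathbb E\xi_k\|_{L^n}\le C_nk^2R'^k$, and summation over $k$ gives Eq. (18). ∎

### 2.2 Gaussian limit

For $g=\sum g_kT_k$ put $\Sigma_0(g)=\frac14\sum_{k\ge1}kg_k^2$. Let $\mathcal G(w)$ be the product of Barnes factors in Eq. (13). Charlier's theorem [6, Theorem 1.1], specialized to the GUE, states that for every admissible weight

$$
\langle\Psi^{\rm id},\omega\Psi^{\rm id}\rangle\sim\mathcal G(w)\,e^{\Sigma_0(f_N)/2}. \tag{19}
$$

His parameters are $\alpha_j=\mathrm{Re}\,c_j$ and $\beta_j=-\frac i2\mathrm{Im}\,c_j$, and the restriction to $J$ is harmless by Lemma 1. His explicit constant is recovered from the expansion
$$\log(t-a-i\delta)=\mathrm{const}-2\sum_{k\ge1}\frac{\varsigma^k}{k}T_k(t),\qquad a+i\delta=\tfrac12(\varsigma+\varsigma^{-1}),\quad|\varsigma|<1.$$
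For one singularity and constant $W$ this gives

$$
\tfrac12\Sigma_0(f_N)=-\tfrac14|c_1|^2\log(1-|\varsigma|^2)-\tfrac14\mathrm{Re}\big[c_1^2\log(1-\varsigma^2)\big], \tag{20}
$$

where $1-|\varsigma|^2\sim2\delta/\sqrt{1-a^2}$ and $|1-\varsigma^2|\to2\sqrt{1-a^2}$. Cross terms between different singularities, or with $W$, have finite limits.

Let $\gamma$ be the Gaussian measure on $\mathfrak H$ under which the $\xi_k$ are independent and centred, with variances $k/4$. Let $\gamma_f$ be its translate by the vector $(kf_k/4)_{k\ge1}$. Define

$$
\mathcal E_y(\nu)=-\iint\log|y-y'|\,d\nu\,d\nu=2\sum_{k\ge1}\frac{\nu(T_k\circ y)^2}{k}=\mathcal E_{\rm id}(\nu)-L_y. \tag{21}
$$

The squared Cameron–Martin norm of $\gamma$ is $2\mathcal E_{\rm id}$. Circle diffeomorphisms act boundedly on $H^{1/2}$, so $\mathcal E_y\asymp\mathcal E_{\rm id}$. Also, $L_y$ is bounded on $\mathfrak H$, and hence of trace class relative to $\mathcal E_{\rm id}$.

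Diagonalizing $L_y$, we see that $e^{L_y}$ is integrable, to a power greater than one, under $\gamma$ and all its translates. The normalized measure $e^{L_y}\gamma$ is the centred Gaussian with squared Cameron–Martin norm $2\mathcal E_y$. These facts hold uniformly along the path $y_s$.

Let $\mathbb P^w_y$ be the probability measure proportional to $\omega(\Psi^y)^2$.

**Lemma 3.** *Under $\mathbb P^w_{\rm id}$, the law of $\nu$ converges to $\gamma_f$ and $e^{L_y}$ is uniformly integrable. Under $\mathbb P^w_y$, all moments of $\|\nu\|$ are bounded.*

*Proof.* Apply Eq. (19) with $W$ replaced by $W+g$. This gives convergence of the Laplace transform of $\nu(g)$ to that under $\gamma_f$, for every real analytic $g$. In particular, the means are bounded. The uniform boundedness principle, on the space of functions bounded and holomorphic in $\mathcal B_{R'}$, gives $|\mathbb E\xi_k|\le CR'^k$. Together with the variance bounds of Lemma 2, this proves convergence in $\mathfrak H$.

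Write $\mathbb P_s=\mathbb P^w_{y_s}\propto e^{L_{y_s}}\mathbb P^w_{\rm id}$, and let $\gamma_{f,s}\propto e^{L_{y_s}}\gamma_f$. Suppose that $s_N\to s$ and that $\|\nu\|$ is tight under $\mathbb P_{s_N}$. Then the law of $\nu$ under $\mathbb P_{s_N}$ converges to $\gamma_{f,s}$, as one sees by inserting a continuous cutoff in $\|\nu\|$.

Choose $B$ with $\gamma_{f,s}(\|\nu\|\ge B)<1/4$ for all $s$. The function $p_N(s)=\mathbb P_s(\|\nu\|>B)$ is continuous, and $p_N(0)<1/2$ for large $N$. Suppose that $p_N(s_N)=1/2$ along a subsequence, with $s_N\to s$. By Eq. (18), $\|\mathbb E\nu\|$ is then bounded and $\|\nu\|$ is tight. The preceding paragraph gives $\limsup p_N(s_N)\le1/4$, a contradiction.

Hence $p_N(1)<1/2$ for large $N$, and Eq. (18) bounds all moments under $\mathbb P_1$. Tightness under $\mathbb P_1$ implies $\mathbb E^w_{\rm id}e^{L_y}\to\int e^{L_y}d\gamma_f$, which is equivalent to uniform integrability. ∎

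### 2.3 Overlap of two models

**Proposition 4.** *For the models of two seas,*
$$\langle\Psi^{y_1},\omega\Psi^{y_2}\rangle\sim\mathcal G(w)\,e^{\Sigma_\Gamma(f_N)/2-I(\Gamma)/48}.$$
*Moreover, $\Sigma_\Gamma(f_N)-\Sigma_0(f_N)$ has a finite limit, so the left side is of exact order $N^{\sum|c_j|^2/4}$.*

*Proof.* Write $L_i=L_{y_i}$, $\mathcal E_i=\mathcal E_{y_i}$ and $\bar L=(L_1+L_2)/2$. Since $e^{\bar L}\le e^{L_1}+e^{L_2}$, Eqs. (14) and (19) and Lemma 3 give

$$
\langle\Psi^{y_1},\omega\Psi^{y_2}\rangle\sim\mathcal G(w)\,\frac{e^{\Sigma_0(f_N)/2}\int e^{\bar L}d\gamma_f}{\big(\int e^{L_1}d\gamma\int e^{L_2}d\gamma\big)^{1/2}}. \tag{22}
$$

The mean of $\gamma_{f_N}$ converges in $\mathfrak H$ to that of $\gamma_f$, so we may replace $\gamma_f$ by $\gamma_{f_N}$. By the Cameron–Martin formula,

$$
e^{\Sigma_0(f_N)/2}\!\int e^{\bar L}d\gamma_{f_N}=\int e^{\nu(f_N)+\bar L}d\gamma=e^{\Sigma(f_N)/2}\!\int e^{\bar L}d\gamma, \tag{23}
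$$

where $\Sigma(g)=\sup_\nu\nu(g)^2/(\mathcal E_1+\mathcal E_2)(\nu)$. This also shows that $\Sigma(f_N)-\Sigma_0(f_N)$ converges. It remains to identify $\Sigma$ and the constant.

Let $u(t)=\nu((t,1])$, so that $\nu(g)=\int g'u\,dt$. In terms of either angle,
$$u=\frac2\pi\sum_{k\ge1}\frac{\nu(T_k\circ y_i)}{k}\sin k\tau_i .$$
Place $u$ on $\Gamma$ through Eq. (7), as a function odd under reflection in the real axis, and extend it harmonically to both sides. By conformal invariance, $\mathcal E_1$ and $\mathcal E_2$ are $\pi/2$ times its interior and exterior Dirichlet integrals.

Thus $\mathcal E_1+\mathcal E_2=\pi\int_{\mathrm{Im}\,z>0}|\nabla u|^2$, with $u=0$ on the real axis. The dual form is $1/\pi$ times the Green form of the half-plane, which is Eq. (9). Hence $\Sigma=\Sigma_\Gamma$.

Next let $M_n$ be the eigenvalues of $\mathcal E_2$ relative to $\mathcal E_1$, and put $\mu_n=(1-M_n)/(1+M_n)$. Gaussian integration gives

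$$
\frac{\int e^{\bar L}d\gamma}{\big(\int e^{L_1}d\gamma\int e^{L_2}d\gamma\big)^{1/2}}=\prod_nM_n^{1/4}\Big(\frac{1+M_n}2\Big)^{-1/2}=\prod_n(1-\mu_n^2)^{1/4}. \tag{24}
$$

The $\mu_n$ are the eigenvalues, on odd functions, of Poincaré's quotient: interior minus exterior energy, divided by total energy. On all functions modulo constants, the non-zero eigenvalues of this quotient form pairs $\pm\mu$, where the $\mu$ are the singular values of the Grunsky operator of $\Gamma$ [18].

The pairing takes harmonic conjugates on the two sides of $\Gamma$ and rescales one of them. It therefore exchanges odd and even functions, so the $|\mu_n|$ list the singular values exactly once. The theorem of Takhtajan and Teo [13], in the normalization of Ref. [14], states that $\prod(1-\mu^2)=e^{-I(\Gamma)/12}$ over these singular values. Hence Eq. (24) equals $e^{-I(\Gamma)/48}$. ∎

## 3. Effective Schrödinger equation and its Fermi sea

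### 3.1 An exact many-body identity

Fix a real sea $\Phi$ and its model $\Psi=\Psi^y$. We work in the coordinate $y$ and drop the subscript from $A_y$ and $V_y$. Equation (6) says precisely that the new inverse mass, $(dy/dx)^2/m$, is a constant multiple of $b=1/A$. Dividing $h$ by this constant, we obtain on $y(J)$

$$
h=-\partial_y\,b\,\partial_y+N^2A\,(y^2-1)+q(y). \tag{25}
$$

The analytic function $q$ comes from the half-density factor and does not depend on $N$. Apart from $q$, the equation $h\varphi=0$ is Eq. (3) at $\alpha=0$.

Let $H=\sum_ih_i$. Denote first and second divided differences by $g^{[1]}$ and $g^{[2]}$, and put
$$\Xi g(y)=V'(y)g(y)-\int g^{[1]}(y,y')\,\rho(dy').$$
On $(-1,1)$ this equals $\mathrm{p.v.}\int g(y')\rho(dy')/(y-y')$. With $S_k=T_k'/k$, the classical Hilbert transform of $\sqrt{1-y^2}\,S_k$ gives

$$
\Xi(bS_k)=T_k,\qquad \Xi b=y,\qquad \Xi(bV')=A\,(y^2-1)+1. \tag{26}
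$$

To check the last identity, write $A=\sum v_kS_k$. Then $V'=\sum v_kT_k$, and $v_1=2$ by normalization. Now use $2T_k=S_{k+1}-S_{k-1}$, with $S_0=0$, and $T_{k+1}-T_{k-1}=2(y^2-1)S_k$. All three identities extend to $\mathcal B^y$ by analyticity.

Let $\mathcal P$ be the algebra of finite sums of functionals $k(\nu,\dots,\nu)$ with kernels holomorphic in powers of $\mathcal B^y$. Its elements are polynomials in $\eta_k=\nu(T_k\circ y)$ with geometrically decaying coefficients. Each is bounded by a power of $1+\|\nu\|$, up to a constant. The next lemma is an exact form of the collective-field Hamiltonian of Ref. [16].

**Lemma 5.** *There are a number $\Lambda_N$ and an operator $\mathcal H_1:\mathcal P\to\mathcal P$, independent of $N$, such that*

$$
(H-\Lambda_N)(\Psi F)=\Psi\,(N\mathcal H_0+\mathcal H_1)F,\qquad \mathcal H_0=\sum_{k\ge1}\Big(2k\,\eta_k\partial_{\eta_k}-\frac{k^2}2\partial_{\eta_k}^2\Big), \tag{27}
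$$

*for all $F\in\mathcal P$, as functions in the interior of $y(J)^N$. Moreover,*
$$\mathcal H_11=\mathcal R:=-\tfrac13b^{[2]}(\nu,\nu,\nu)+\nu\big(q+\tfrac16b''\big).$$

*Proof.* Put $\ell_i=\partial_i\log|\Psi|=\sum_{j\ne i}y_{ij}^{-1}-NV'(y_i)$, where $y_{ij}=y_i-y_j$. Symmetrization gives

$$
\sum_{i,j,k\ \rm distinct}\frac{b(y_i)}{y_{ij}y_{ik}}+\sum_{i\ne j}\frac{b'(y_i)}{y_{ij}}=\tfrac13b^{[2]}(X,X,X)-\tfrac16X(b''),
$$

and $2\sum_{i\ne j}g(y_i)/y_{ij}+X(g')=g^{[1]}(X,X)$. Consequently

$$
\frac{H\Psi}{\Psi}=-\tfrac13b^{[2]}(X,X,X)+N(bV')^{[1]}(X,X)+N^2X\big(A(y^2-1)-bV'^2\big)+X\big(q+\tfrac16b''\big). \tag{28}
$$

Substitute $X=N\rho+\nu$. The identity $\Xi b=y$ gives $b^{[2]}(y,y',\rho)=(bV')^{[1]}(y,y')-1$. The term quadratic in $\nu$ therefore has the constant kernel $N$, and it vanishes because $\nu$ has zero mass.

By the same identity, the linear term of order $N^2$ has kernel $1-\Xi(bV')+A(y^2-1)$. This is zero by Eq. (26). Thus $H\Psi/\Psi=\Lambda_N+\mathcal R$.

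For general $F$ we have $H(\Psi F)=F\,H\Psi-\Psi\,\mathcal LF$, where $\mathcal L=\sum_i(\partial_ib(y_i)\partial_i+2b(y_i)\ell_i\partial_i)$. For linear statistics,

$$
\mathcal L\,\nu(g)=-2N\nu\big(\Xi(bg')\big)+(bg')^{[1]}(\nu,\nu),\qquad X(bg_1'g_2')=N\rho(bg_1'g_2')+\nu(bg_1'g_2').
$$

Here $\Xi(bT_k')=kT_k$ and $\rho(bT_j'T_k')=\frac12k^2\delta_{jk}$. By the chain rule, the terms proportional to $N$ give $\mathcal H_0$. The remaining terms act on kernels by multiplication, differentiation, divided differences and restriction to a diagonal. These operations preserve $\mathcal P$. ∎

### 3.2 The ground state to all orders

We use three standard semiclassical facts about Eq. (5), with $\hbar=1/N$ (see Ref. [19], and Section 2 of Ref. [3]). They apply because zero is a non-critical value of $p^2/m+U$, with a connected level curve enclosing area $2\pi$. Let $\varepsilon_n$ and $\phi_n$ be the eigenvalues and eigenfunctions of $h$.

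(a) *Bohr–Sommerfeld rule:* $|\varepsilon_N|\le CN$ and $\varepsilon_{N+1}-\varepsilon_N\ge cN$.

(b) *Weyl law with sharp remainder:* for each $g\in C_c^\infty(\mathbb R)$,

$$
\sum_{n\le N}\int g\,\phi_n^2\,dx=N\int g\rho\,dx+O(1). \tag{29}
$$

(c) *Agmon estimate:* for $n\le N$, the $L^2$ norm of $\phi_n$ outside any fixed neighbourhood of $[-1,1]$ is $O(e^{-cN})$.

Let $\chi=\prod_i\chi_0(y_i)$, where $\chi_0$ is a smooth cutoff supported inside $y(J)$ and equal to one near $[-1,1]$.

**Proposition 6.** *There are $F_1,F_2,\ldots\in\mathcal P$ such that, for every $M$ and a suitable sign of $\Phi$,*

$$
\|\Phi-\Theta_M\|_2\le C_MN^{-M},\qquad \Theta_M=\lambda_{N,M}\,\chi\,\Psi\Big(1+\sum_{n=1}^MN^{-n}F_n\Big), \tag{30}
$$

*where $\lambda_{N,M}=1+O(1/N)$.*

*Proof.* The first-order part of $\mathcal H_0$ multiplies $\eta_{k_1}\cdots\eta_{k_n}$ by $2\sum k_i$, and the second-order part lowers the degree. By descending induction on the degree, $\mathcal H_0$ maps $\mathcal P$ onto $\mathcal P$ modulo constants. Starting from $F_0=1$, we can therefore solve

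$$
\mathcal H_0F_{n+1}=-\mathcal H_1F_n+\sum_{l=0}^ne_lF_{n-l}
$$

successively, choosing the number $e_n$ at each step to make the equation solvable.

Put $F=\sum_{n\le M}N^{-n}F_n$ and $e=\sum_{n<M}N^{-n}e_n$. Lemma 5 and the moment bounds of Lemma 3 give
$$\|(H-\Lambda_N-e)\chi\Psi F\|_2\le C_MN^{-M},\qquad\|\chi\Psi F\|_2=1+O(1/N).$$
The terms containing derivatives of $\chi$ are exponentially small, by Lemma 1 applied in each variable.

We must show that this approximate eigenfunction belongs to the lowest eigenvalue $E_0$ of $H$ on antisymmetric functions. By (a), the spectral gap is at least $cN$. Hence, for $Y=X(g)$,

$$
cN\,\mathrm{Var}_\Phi Y\le\langle Y\Phi,(H-E_0)Y\Phi\rangle\le CN\|g'\|_\infty^2 .
$$

By (b) and uniform boundedness, there is an $r$ such that $|\mathbb E_\Phi\nu(g)|\le C\|g\|_{C^r}$ for all $g$ supported in a fixed compact set. Apply these bounds and Eq. (17) to $T_k(t)$, cut off inside $\mathcal B_{R'}$ and unchanged on $J$. Summing over $k$ gives $\int(\chi\Phi)^2\|\nu\|^3\le C$.

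Write $\chi\Phi=\Psi K$, where $K$ is smooth and symmetric. Integration by parts gives

$$
\langle\chi\Phi,(H-\Lambda_N)\chi\Phi\rangle=\int\Psi^2\sum_ib(y_i)(\partial_iK)^2+\int(\chi\Phi)^2\mathcal R\ \ge\ -C .
$$

On the other hand, $\langle\chi\Phi,(H-E_0)\chi\Phi\rangle=\int\Phi^2\sum_ib(y_i)(\partial_i\chi)^2=O(e^{-cN})$ by (c). Therefore $E_0\ge\Lambda_N-C$, and every excited level exceeds $\Lambda_N+e$ by at least $cN$. The component of $\chi\Psi F$ orthogonal to $\Phi$ is thus $O(N^{-M})$. ∎

### 3.3 Singular weights

Equation (30) does not yet suffice, because $\omega$ can be exponentially large or unbounded. We must exclude the possibility that rare configurations dominate its average.

**Lemma 7.** *For a real sea and an admissible weight, $\mathbb E_\Phi\,\omega\le N^C$.*

*Proof.* Choose $\epsilon>0$ so that $w^{-\epsilon}$ and $w^{1+\epsilon}$ are admissible. Let $\tilde f$ be $f$ truncated to $[-K\log N,K\log N]$, and put $Y=X(\tilde f)-N\rho(f)$.

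We first check that truncation is harmless. Let $P$ project on the orbitals of $\Phi$ or of $\Psi$. In both cases $\|u\|_\infty^2\le CN\|u\|_2^2$ on the range of $P$. For $\Psi$ this is Eq. (16). For $\Phi$ it follows from $\|u'\|_2\le CN\|u\|_2$.

Let $s\in\{-\epsilon,1,1+\epsilon\}$. Outside a set of length $O(N^{-2})$ we have $e^{s\tilde f}\ge N^{-C}$, with $C$ independent of $K$. Hence $Pe^{s\tilde f}P\ge\frac12N^{-C}P$. The trace norm of $P(e^{sf}-e^{s\tilde f})P$ is $O(N^{1-cK})$. For $K$ large and fixed, the determinants on the range of $P$ therefore satisfy $\det(Pe^{sf}P)\sim\det(Pe^{s\tilde f}P)$.

It is thus enough to bound $\mathbb E_\Phi e^Y$. Proposition 4 gives

$$
\mathbb E_\Psi\big(e^{(1+\epsilon)Y}+e^{-\epsilon Y}\big)\le N^C. \tag{31}
$$

For $0\le s\le1$, let $\mathbb Q_s$ be the probability measure proportional to $e^{sY}\Phi^2$. It is again the square of a Slater determinant. By Eqs. (30) and (31), $|Y|\le C\log N$ with $\mathbb Q_0$-probability tending to one. In particular, $\mathbb E_\Phi e^{sY}\ge N^{-C}$.

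Hölder's inequality, Eq. (31) and Lemma 3 give
$$\int_{|Y|>B\log N}e^{sY}\,\Theta_M^2\le C_MN^{C-\epsilon B/2},$$
where the exponent $C$ does not depend on $M$. Fix $B$ large. For any fixed $B'>B$, replacing $\Theta_M$ by $\Phi$ on $\{|Y|\le B'\log N\}$ costs at most a factor of two and a term $C_MN^{B'-2M}$. Choosing $M$ large, we obtain

$$
\sup_{0\le s\le1}\mathbb Q_s\big(B\log N<|Y|\le B'\log N\big)\to0\qquad\text{for every fixed }B'. \tag{32}
$$

We now show that probability cannot cross this empty range as $s$ increases. Put $p(s)=\mathbb Q_s(|Y|>B\log N)$ and $v=\mathrm{Var}_{\mathbb Q_s}Y$. Let $Y'$ be an independent copy of $Y$.

If $v\ge K^2\log^2N$, Eq. (17) gives $\mathbb E(Y-Y')^4\le Cv^2$ with an absolute constant. The Paley–Zygmund inequality then gives $(Y-Y')^2\ge v$ with probability at least $3p_0$, where $p_0\in(0,1/3)$ is absolute. If also $p(s)\le p_0$, then $|Y-Y'|\le2B\log N$ with probability at least $1-2p_0$, so $v\le4B^2\log^2N$.

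Thus $p(s)\le p_0$ always implies $v\le C\log^2N$, and hence also $|\mathbb E_{\mathbb Q_s}Y|\le C\log N$. Chebyshev's inequality, with $B'$ large, and Eq. (32) then improve the bound to $p(s)\le p_0/2$ for all large $N$.

The function $p$ is continuous and $p(0)\to0$, so $p(1)\le p_0$. Therefore $\mathbb E_\Phi e^Y\le N^B/(1-p_0)$. ∎

*Proof of the Theorem.* We claim that every sea $\Phi$ and its model $\Psi$ satisfy

$$
\|\omega^{1/2}(\Phi-\Psi)\|_2\le CN^{-1}\|\omega^{1/2}\Psi\|_2. \tag{33}
$$

For a fictitious sea this follows from Lemma 1. For a real sea, Lemmas 1 and 3 give Eq. (33) with $\Theta_M$ in place of $\Phi$. Put $r=\Phi-\Theta_M$, and choose $p>1$ with $w^p$ admissible. Then

$$
\int\omega r^2\le\Big(\int\omega^pr^2\Big)^{1/p}\Big(\int r^2\Big)^{1-1/p}\le C_MN^{C-2M(1-1/p)}.
$$

Here Lemma 7 controls $\int\omega^p\Phi^2$, while Lemma 3 and Proposition 4 control $\int\omega^p\Theta_M^2$. The exponent $C$ does not depend on $M$, so a large $M$ proves Eq. (33).

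By Proposition 4, $\|\omega^{1/2}\Psi^{y_1}\|_2^2$, $\|\omega^{1/2}\Psi^{y_2}\|_2^2$ and $\langle\Psi^{y_1},\omega\Psi^{y_2}\rangle$ have the same order. Equation (33) and the Cauchy–Schwarz inequality therefore give
$$D_N(w)\sim e^{N\rho(f)}\langle\Psi^{y_1},\omega\Psi^{y_2}\rangle .$$
Proposition 4 turns this into Eq. (13). ∎

## 4. Fictitious versus real fermions

We now specialize Eq. (13). The assumptions of Section 1 remain in force, and $\Phi_N$ denotes a real sea with density $\rho$.

### 4.1 Regular confinement and the Loewner law

Take $m=1$, so that $h$ is obtained from Eq. (3) at $\alpha=0$ by deleting the first derivative. Then $d\tau/d\theta\propto1/A(\cos\theta)$, and Eq. (13) with $w=1$ gives

$$
\lim_{N\to\infty}|\langle\Psi_N^{(0)},\Phi_N\rangle|=e^{-I(\Gamma)/48}. \tag{34}
$$

The limit is always positive. It equals one exactly when the welding map is a Möbius transformation. This means that $1/A(\cos\theta)$ is proportional to a Poisson kernel, that is, $A$ is affine. Hence, *for even confinement, the overlap tends to one only for the semicircle.*

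For an even quartic $V$, the function $A$ is an even quadratic. Put

$$
r=\frac{\sqrt{A(1)}-\sqrt{A(0)}}{\sqrt{A(1)}+\sqrt{A(0)}},\qquad\text{so that}\qquad e^{2i\tau}=\frac{e^{2i\theta}+r}{1+re^{2i\theta}}.
$$

With $\tau_1=\tau$ and $\tau_2=\theta$, Eq. (7) is solved by
$$Z_1=\varsigma\sqrt{\frac{1-r^2}{1-r\varsigma^2}},\qquad Z_2=\varsigma\sqrt{1+r\varsigma^{-2}},$$
and $\Gamma$ is the Cassini oval $|z^2-r|=1$. The three terms of Eq. (8) are $-\frac92$, $-\frac12$ and $2$ times $\log(1-r^2)$. Thus

$$
\lim_{N\to\infty}|\langle\Psi_N^{(0)},\Phi_N\rangle|=(1-r^2)^{1/16}. \tag{35}
$$

For $V\propto x^4$ one has $A(1)=3A(0)$, and the limit is $(4\sqrt3-6)^{1/16}\approx0.995$.

### 4.2 Log-singular confinement and the Anderson law

The state $\Psi_N^{(\alpha)}$ is the normalization of $\prod_i|x_i|^\alpha\,\Psi_N^{(0)}$. By Lemma 1, replacing $|x|^\alpha$ by a constant outside $J$ changes it by $O(e^{-cN})$ in norm. Apply Eq. (13) to the numerator with $c_1=\alpha$ and to the normalization with $c_1=2\alpha$, and use Eq. (20). For every $\alpha>-1/2$ and every real sea,

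$$
|\langle\Psi_N^{(\alpha)},\Phi_N\rangle|\sim\frac{G(1+\frac\alpha2)^2\sqrt{G(1+2\alpha)}}{G(1+\alpha)^2}\;e^{\kappa\alpha^2-I(\Gamma)/48}\;\big(\pi N\rho(0)\big)^{-\alpha^2/4}. \tag{36}
$$

The constant
$$\kappa=\lim_{\delta\downarrow0}\Big[\tfrac12\Sigma_\Gamma\big(\log|x-i\delta|\big)+\tfrac14\log4\delta\Big]$$
is finite by Proposition 4, and it vanishes when the two angles coincide.

The exponent is the one in Anderson's formula for two channels, each with phase shift $\pi\alpha/2$. Equation (36) holds without any smallness condition on this phase shift.

### 4.3 A jump singularity and the counting law

Take the same real sea twice, so that $\Gamma$ is a circle. Let $\mathcal N_a$ be the number of fermions to the right of $a\in(-1,1)$. For real $s$, use $c_1=-is/\pi$ and $W=s$, and evaluate Eq. (20) in the coordinate $y$. This gives

$$
\mathbb E_{\Phi_N}\exp\Big\{s\Big(\mathcal N_a-N\!\int_a^1\!\rho\,dx\Big)\Big\}\sim\Big|G\Big(1+\frac{is}{2\pi}\Big)\Big|^2\Big(\frac{4\pi N\rho(a)\sin\tau(a)}{|\tau'(a)|}\Big)^{s^2/4\pi^2}. \tag{37}
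$$

This is the generating function corresponding to the variance and the universal higher cumulants predicted in Ref. [8] for a general trap.

### 4.4 Variable mass and a Hermitian realization

If $m$ is proportional to $A$ near $[-1,1]$, then $\tau=\arccos x$, and the real and fictitious seas have the same model. Equation (33) with $w=1$ gives

$$
\|\Phi_N-\Psi_N^{(0)}\|_2=O(1/N). \tag{38}
$$

Thus the symmetric form of Eq. (3) at $\alpha=0$ reproduces the entire state. The variable mass can even be traded for a rapidly varying potential.

**Corollary.** *For every fictitious sea there are smooth confining potentials $Q_N$ such that the $N$-fermion ground state of $-d^2/dx^2+Q_N$ lies within $O(1/N)$ of $\Psi_N^{(0)}$ in norm.*

*Proof.* We use one-dimensional homogenization. Choose $m\ge1$ proportional to $A$ near $[-1,1]$, with $m=1$ outside some interval $[-L,L]$, and choose $U$ as in Eq. (5). Fix $N$.

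Let $p_n\ge0$ be smooth and $1$-periodic, with mean one, and supported on a fraction $1/n$ of the period. Define $g_n>0$ by $g_n^{-2}=1+(m-1)p_n(nx)$. Then $g_n\le1$, $g_n\to1$ in $L^2[-L,L]$, and the primitives of $g_n^{-2}-m$ tend uniformly to zero.

With $\phi=g_nu$, the eigenvalue equation of $-d^2/dx^2+g_n''/g_n+N^2U$ becomes
$$u'=g_n^{-2}v,\qquad v'=g_n^2(N^2U-E)u .$$
On $[-L,L]$ the coefficients are bounded in $L^1$, and their primitives converge uniformly to those of the system for Eq. (5). The transfer matrices therefore converge uniformly, and locally uniformly in $E$ [20]. Outside $[-L,L]$ the two equations coincide.

All these spectra are simple and bounded below by $N^2\min U$. Hence the first $N$ eigenvalues converge, and the normalized eigenfunctions converge in $L^2$. Choose $n=n(N)$ so that the two Slater determinants are within $1/N$, and apply Eq. (38). ∎

## 5. Concluding remarks

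We have extended the Fisher–Hartwig formula from Hankel determinants to the determinants in Eq. (12), which are built from two Fermi seas with a common Dyson's density. Under the assumptions of Section 1, the following statements hold.

(i) *Besides Dyson's density, the asymptotics depend on a sea only through its angle variable.*

(ii) *Two different angles reduce the overlap by the factor $e^{-I/48}$, where $I$ is the Loewner energy of their welding curve.* For $m=1$ this measures exactly the effect of the first derivative in Eq. (3).

(iii) *A logarithmic singularity in the confinement makes the fictitious state asymptotically orthogonal to every real sea of the form of Eq. (5),* at the rate given by Eq. (36).

The proof uses a single interval with square-root edges, analyticity near that interval, and positivity of the weight. It does not cover several intervals, multicritical edges, or real traps containing the inverse-square term of Eq. (3).

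## References

[1] E. Kanzieper and V. Freilikher, *Random matrix models with log-singular level confinement: method of fictitious fermions*, cond-mat/9704149.

[2] A. Deleporte and G. Lambert, *Universality for free fermions and the local Weyl law for semiclassical Schrödinger operators*, arXiv:2109.02121.

[3] A. Deleporte and G. Lambert, *Central limit theorem for smooth statistics of one-dimensional free fermions*, arXiv:2304.12275.

[4] I. Krasovsky, Duke Math. J. **139**, 581 (2007).

[5] N. Berestycki, C. Webb and M. D. Wong, Probab. Theory Relat. Fields **172**, 103 (2018).

[6] C. Charlier, *Asymptotics of Hankel determinants with a one-cut regular potential and Fisher–Hartwig singularities*, Int. Math. Res. Not. **2019**, 7515.

[7] J. Dubail, J.-M. Stéphan, J. Viti and P. Calabrese, SciPost Phys. **2**, 002 (2017).

[8] N. R. Smith, P. Le Doussal, S. N. Majumdar and G. Schehr, arXiv:2008.01045 and arXiv:2106.05014.

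[9] P. W. Anderson, Phys. Rev. Lett. **18**, 1049 (1967); Phys. Rev. **164**, 352 (1967).

[10] M. Gebert, H. Küttler, P. Müller and P. Otte, arXiv:1407.2512; M. Gebert, arXiv:1503.03654.

[11] K. Johansson, *Strong Szegő theorem on a Jordan curve*, in *Toeplitz Operators and Random Matrices* (Birkhäuser, 2022).

[12] K. Gawędzki and K. K. Kozlowski, Commun. Math. Phys. **377**, 1227 (2020).

[13] L. A. Takhtajan and L.-P. Teo, *Weil–Petersson metric on the universal Teichmüller space*, Mem. Amer. Math. Soc. **183**, no. 861 (2006).

[14] Y. Wang, *Equivalent descriptions of the Loewner energy*, Invent. Math. **218**, 573 (2019).

[15] M. Shcherbina, J. Math. Phys. **55**, 043504 (2014).

[16] A. Jevicki and B. Sakita, Nucl. Phys. B **165**, 511 (1980).

[17] J. Breuer and M. Duits, Adv. Math. **265**, 441 (2014).

[18] M. Schiffer, Pacific J. Math. **7**, 1187 (1957), and Ann. Polon. Math. **39**, 149 (1981); D. Khavinson, M. Putinar and H. S. Shapiro, Arch. Ration. Mech. Anal. **185**, 143 (2007).

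[19] M. Dimassi and J. Sjöstrand, *Spectral Asymptotics in the Semi-Classical Limit* (Cambridge, 1999); V. Ivrii, *Microlocal Analysis and Precise Spectral Asymptotics* (Springer, 1998).

[20] Z. Opial, J. Differential Equations **3**, 571 (1967).
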